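\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cc}[1]{\mathcal{#1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{The limits of adaptive sampling for change point detection\\ in stationary Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
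We consider testing for a single jump in the mean of a stationary Gaussian process on $[0,1]$, at an unknown location away from the endpoints. One realization may be evaluated at $n$ points, chosen in $k$ adaptive rounds. For a regular grid and a spectral density decaying like $|\omega|^{-2\nu-1}$, Keshavarz, Scott and Nguyen showed that jumps of order $n^{-\nu}\sqrt{\log n}$ are detectable. We determine how far the choice of sampling points can improve on this. If the spectral density is bounded and has exactly this order of decay, the smallest jump detectable with error $\delta\le1/4$ has order $n^{-\nu}\{\log_{(k)}n+\log(1/\delta)\}^{1/2}$, uniformly in $k$, where $\log_{(k)}$ is the $k$-fold iterated logarithm. If the covariance is only assumed to be continuous, with variance at most $\sigma^2$, the worst-case threshold for fixed $k$ is asymptotically $\pi\sigma\sqrt{2/(m_k\log n)}$, where $m_k=4(1-2^{-k})2^{-k/(2^k-1)}$. For fully sequential sampling the same formula holds with $m_\infty=4$. In the worst case, adaptivity therefore reduces the required sample size to its fourth root, to first order in the exponent, and no further. The lower bounds hold for procedures that know the covariance. The matching procedures use only an upper bound on the spectral density or on the variance.
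\end{abstract}

\section{Introduction}

A jump in the mean of a correlated process is a local feature. When the domain is bounded and the samples are dense, the evidence for the jump comes mainly from the observations close to it. A regular grid spends most of its points elsewhere. An experimenter who can survey the domain and then return to suspicious places should do better. We ask how much better, and how many returns are needed.

Let $G$ be a centered stationary Gaussian process, and suppose that we can evaluate
\begin{equation}\label{model}
X(s)=\mu+G(s)+\frac b2\,\zeta_\tau(s),\qquad s\in[0,1],
\end{equation}
where $\zeta_\tau(s)=1$ for $s>\tau$ and $\zeta_\tau(s)=-1$ for $s\le\tau$. The location $\tau\in[\alpha,1-\alpha]$ is unknown, and $\alpha\in(0,1/2)$ is fixed. We must decide whether $b=0$ from at most $n$ evaluations. They are made in $k$ rounds, and the points of each round may depend on all earlier values. There is only one realization of $G$, so repeating an evaluation gives nothing new.

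\paragraph{Previous works.}
Keshavarz, Scott and Nguyen \cite{KSN} studied \eqref{model} on the grid $\{i/n\}$. For spectral densities bounded by a multiple of $(1+\omega^2)^{-\nu-1/2}$, their generalized likelihood ratio test (GLRT) has error at most $\delta$ when $|b|\gtrsim n^{-\nu}\sqrt{\log(n/\delta)}$. They proved a lower bound of order $n^{-\nu}\sqrt{\log(1/\delta)}$ for small $\delta$. It is restricted to the grid and to a class of densities with $\nu+1/2\in\N$, and they conjectured that it extends to other $\nu$. Enikeeva et al.\ \cite{EMPW} later found sharp constants for detecting a bump in a short-memory time series. Their assumptions exclude fixed domain sampling. In both works the sampling points are fixed in advance.

Adaptive sampling is well understood when each measurement carries fresh independent noise. Repeatedly discarding unpromising coordinates removes logarithmic factors in sparse detection and recovery \cite{HCN,MN}, and lower bounds are given in \cite{Castro}. Iterated logarithms describe the cost of limited adaptivity in finding the most biased coins \cite{AAAK}. Multistage estimation of a change point with independent errors is studied in \cite{LBM}. In numerical analysis, adaptive evaluation is used to locate singularities of piecewise smooth functions \cite{WG}. Our procedure takes the idea of successive elimination from this literature. The usual lower bounds add up a bounded amount of information per measurement, and they do not apply to \eqref{model}: two close points on opposite sides of $\tau$ can be arbitrarily informative. We know of no earlier minimax result for testing \eqref{model} under adaptive sampling.

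\paragraph{Overview of main results.}
We prove matching upper and lower bounds in two settings.
\begin{enumerate}
\item Suppose that the spectral density is bounded and of exact order $|\omega|^{-2\nu-1}$ at infinity, for some $\nu>0$. For $\delta\le1/4$ and large $n$, the smallest jump detectable in $k$ rounds has order
\[
n^{-\nu}\sqrt{\log_{(k)}n+\log(1/\delta)},
\]
with constants independent of $n$, $k$ and $\delta$ (Theorems \ref{UpPoly} and \ref{LowPoly}). One round gives the order of the upper bound in \cite{KSN}. Each further round replaces the logarithmic term by its logarithm. After about $\log^*n$ rounds we reach the order of the lower bound in \cite{KSN}, and no sequential procedure improves on it.

\item Suppose only that the covariance is continuous and that the variance is at most $\sigma^2$. For each fixed $k\in\N\cup\{\infty\}$, the worst-case detection threshold is asymptotic to
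\begin{equation}\label{bnk}
b_{n,k}=\pi\sigma\sqrt{\frac{2}{m_k\log n}},\qquad m_k=4\,(1-2^{-k})\,2^{-k/(2^k-1)},\qquad m_\infty=4
\end{equation}
(Theorems \ref{UpAll} and \ref{LowAll}). Here $m_1=1$, $m_2\approx1.89$, $m_3\approx2.60$ and $m_4\approx3.12$. The upper bound is attained without knowing the covariance. The lower bound holds even when the covariance is known, and the least favorable covariance depends on $n$.
\end{enumerate}
Both lower bounds follow from one inequality, Proposition \ref{Resolution}, which limits how close each round can come to the change point.

Some classical ideas enter the second result. Our statistics are weighted Hilbert transforms, whose use for finding jumps goes back to Luk\'acs \cite{Lukacs}. The game between a linear filter and a noise of bounded power is familiar from robust matched filtering \cite{KP}. Our least favorable noise turns the likelihood ratio into a multiplicative cascade, as happens in detection problems on trees \cite{ACHZ}. We control it by the fractional moment method of \cite{KaP,Biggins}.

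\paragraph{Structure of the paper.}
Section \ref{Formulation} defines the sampling model and the multistage scan. Section \ref{Upper} gives the detection rates of the scan, and Section \ref{Lower} gives the lower bounds. Section \ref{Discussion} lists what remains open. The main proofs are in Appendix \ref{Proofs}, and the auxiliary results are in Appendix \ref{Aux}.

\paragraph{Notation.}
Throughout, $L=\log n$. We set $\log_{(1)}n=1\vee\log n$, $\log_{(k+1)}n=1\vee\log(\log_{(k)}n)$ and $\log_{(\infty)}n=1$. The least $k$ with $\log_{(k)}n=1$ is $\log^*n$. We write $\Phi$ for the standard normal distribution function, $\hat f(\omega)=\int f(s)e^{-\mathrm{i}\omega s}ds$ and $\sinc x=\sin(x)/x$. The uniform distribution on $\cc C_\alpha=[\alpha,1-\alpha]$ is $\Pi$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

\section{Problem formulation and detection algorithm}\label{Formulation}

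\subsection{Gaussian process models}

The covariance function $K(s)=\int e^{\mathrm{i}\omega s}F(d\omega)$ of $G$ is always continuous. We use a measurable version of $G$, with continuous paths whenever such a version exists. Our first model concerns the decay of the spectral density.

\begin{assu}\label{Poly}
$G$ has a spectral density $\hat K$, and for some $\nu>0$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\hat K(\omega)\le C_K(1+\omega^2)^{-\nu-1/2}$ for all $\omega$;
\item $\liminf_{|\omega|\to\infty}|\omega|^{2\nu+1}\hat K(\omega)>0$.
\end{enumerate}
\end{assu}

Part (a) is the bound assumed in \cite{KSN}, and it implies continuous paths. Both parts hold for the Mat\'ern, powered exponential and rational models considered there. Part (b) fails for the triangular and Gaussian covariance functions.

Our second model is the class $\cc K_\sigma$ of all continuous covariance functions with $K(0)\le\sigma^2$. It requires no spectral density, mixing condition or path regularity.

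\subsection{Sampling in rounds}

\begin{defn}
A \emph{$k$-round procedure with budget $n$} starts from a random seed independent of $G$. In round $i$ it selects a finite set $\cc D_i\subset[0,1]$, as a measurable function of the seed and the earlier observations, and observes $X$ on $\cc D_i$. It must always satisfy $\sum_{i\le k}|\cc D_i|\le n$. It then returns $T\in\{0,1\}$, where $1$ means that a jump is declared. We denote the set of these procedures by $\cc T_{n,k}$, and write $\cc T_{n,\infty}$ when the number of rounds is unrestricted.
\end{defn}

Write $\Pb_0$ for probabilities under $b=0$, and $\Pb_{\tau,b}$ for probabilities under \eqref{model}. As in \cite{KSN}, the risk is the conditional detection error probability (CDEP). For $b>0$ it is
\[
\varphi(T;K,b)=\Pb_0(T=1)+\sup_{\tau\in\cc C_\alpha,\ |b'|\ge b}\Pb_{\tau,b'}(T=0).
\]
Our procedures are unaffected by $\mu$. In the lower bounds $\mu=0$ is known.

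\subsection{Detection procedure based on a multistage scan}

A \emph{contrast at resolution $N$} is a statistic
\[
Z(t)=\sum_lw_lX(t+s_l),\qquad\sum_lw_l=0,\qquad s_l\in[-\alpha/2,\alpha/2]\setminus(0,1/N),
\]
with finitely many terms. Its \emph{gain} is $g=\sum_{s_l>0}w_l$. For a cell $I=[t,t+1/N)$ we write $Z(I)=Z(t)$. If $\tau\in I$, then $\E Z(I)=bg$.

The \emph{multistage scan} is specified by integers $2/\alpha\le N_1\le\dots\le N_k$, each dividing the next, by contrasts $Z_i$ at resolution $N_i$ with gains $g_i$, and by thresholds $y_i>0$. The cells of level $i$ are the intervals $[j/N_i,(j+1)/N_i)$ that meet $\cc C_\alpha$.
\begin{enumerate}
\item All cells of level $1$ are active.
\item In round $i$, compute $Z_i(I)$ for each active cell $I$ of level $i$. The cell survives if $|Z_i(I)|>y_i$. The active cells of level $i+1$ are those contained in a survivor.
\item If the next round would exceed the budget, stop and declare a jump. Otherwise, declare a jump exactly when some cell survives round $k$.
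\end{enumerate}

\begin{prop}\label{Scan}
Suppose that each contrast uses at most $M$ points and that $MN_1\le n/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\cc E$ be an event, and let $\Pb_0(\{|Z_i(I)|>y_i\}\cap\cc E)\le p_i$ for all cells of level $i$. Then
\[
\Pb_0(T=1)\le\Pb_0(\cc E^c)+\frac{2M}{n}\sum_{i<k}N_{i+1}p_i+N_kp_k .
\]
\item If $\var Z_i(t)\le s^2$ and $|b|g_i>y_i$ for all $i$, then $\Pb_{\tau,b}(T=0)\le\sum_{i\le k}\Phi((y_i-|b|g_i)/s)$ for all $\tau\in\cc C_\alpha$.
\end{enumerate}
\end{prop}

No independence between cells or between rounds is required.

\section{Detection rate of the multistage scan}\label{Upper}

\subsection{Detection rate for polynomially decaying spectral densities}

\begin{thm}\label{UpPoly}
Let $K$ satisfy Assumption \ref{Poly}(a). There are $C=C(\nu)$ and $n_0=n_0(\nu,\alpha)$ with the following property. For all $n\ge n_0$, $k\in\N\cup\{\infty\}$ and $\delta\in(0,1)$, some $T\in\cc T_{n,k}$ satisfies $\varphi(T;K,b)\le\delta$ whenever
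\begin{equation}\label{UpPolyRate}
b\ge C\sqrt{C_K}\;n^{-\nu}\sqrt{\log_{(k)}n+\log(1/\delta)} .
\end{equation}
The procedure depends on $K$ only through $\nu$ and $C_K$, and uses at most $k\wedge\log^*n$ rounds.
\end{thm}

The proof is in Appendix \ref{PfUpper}. Informally, a round with signal-to-noise ratio $y$ can discard all but a fraction $e^{-cy^2}$ of the domain. The next round can then sample $e^{cy^2}$ times more densely, which multiplies the signal-to-noise ratio by $e^{c\nu y^2}$. The ratio thus grows like a tower of exponentials.

\subsection{Detection rate for an arbitrary unknown covariance}

\begin{thm}\label{UpAll}
Fix $k\in\N\cup\{\infty\}$, $\sigma>0$ and $\eta\in(0,1)$, and let $b_{n,k}$ be given by \eqref{bnk}. There are randomized procedures $T_n\in\cc T_{n,k}$ such that
\[
\lim_{n\to\infty}\ \sup_{K\in\cc K_\sigma}\varphi\bigl(T_n;K,(1+\eta)b_{n,k}\bigr)=0 .
\]
For $k=\infty$ they use a number of rounds that depends only on $\eta$.
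\end{thm}

The proof is also in Appendix \ref{PfUpper}. Two comments may help in reading it.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each contrast adds up local CUSUM statistics over windows of all lengths between two limits. A jump contributes equally at every scale, while a stationary noise must divide its variance among the scales. Random sampling of the windows reduces the cost of a contrast to $O(L^3)$ evaluations.
\item The constant $m_k$ has the following informal origin. Suppose that round $i$ refines the resolution by a factor $n^{d_i}$, and that the noise has variance $V_i$ on the newly reached scales. Put $\gamma=b^2L/(2\pi^2)$. Then $d_1=1$, elimination allows $d_{i+1}=\gamma d_i^2/V_i$, and the last round is conclusive if $d_{k+1}>1$. To prevent this, the noise needs total variance at least
\[
\gamma\,\min\Bigl\{\sum_{i=1}^k\frac{d_i^2}{d_{i+1}}:\ d_i>0,\ d_1=d_{k+1}=1\Bigr\}=\gamma\,m_k .
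\]
\end{enumerate}

\section{Minimax lower bound on detection rate}\label{Lower}

We compare the jump with continuous approximations to it. A \emph{ramp of width $\epsilon$} is a continuous function $\rho$ with $\rho(s)=\frac12\sign(s)$ for $\epsilon\le|s|\le1$. Suppose that $G$ has continuous paths, and fix $b>0$. The ramp has \emph{strength at most $\theta$} if, for every $\tau\in\cc C_\alpha$, the function $b\rho(\cdot-\tau)$ has norm at most $\theta$ in the Cameron--Martin space of $G$ on $[0,1]$. Let $\Qb^\rho_\tau$ be the law of $G+b\rho(\cdot-\tau)$ on $C[0,1]$. We write $\TV(\rho)$ for the total variation distance between the law of $G$ and $\int\Qb^\rho_\tau\,\Pi(d\tau)$.

\begin{prop}\label{Resolution}
Let $G$ have continuous paths. Let $\rho_1,\dots,\rho_k$ be ramps with widths $\epsilon_1\ge\dots\ge\epsilon_k$ and strengths at most $\theta_1,\dots,\theta_k$. Let $y_0=0$ and $y_1,\dots,y_k\ge0$.
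\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $T\in\cc T_{n,k}$ satisfies
\[
\varphi(T;K,b)\ge1-\TV(\rho_k)-\frac{2n}{1-2\alpha}\sum_{i=1}^k\epsilon_i\,e^{y_{i-1}^2/2}-\sum_{i=1}^{k-1}\Phi(\theta_i-y_i).
\]
\item Every $T\in\cc T_{n,\infty}$ satisfies
\[
\varphi(T;K,b)\ge1-\TV(\rho_1)-\frac{2n}{1-2\alpha}\,\epsilon_1\,e^{y_1^2/2}-\Phi(\theta_1-y_1).
\]
\end{enumerate}
\end{prop}

In part (a), the width $\epsilon_i$ is paired with $y_{i-1}$, which only has to exceed the strength of the \emph{previous} ramp. This is where the limit on the number of rounds enters. The proofs for this section are in Appendix \ref{PfLower}.

\subsection{Lower bound for polynomially decaying spectral densities}

\begin{thm}\label{LowPoly}
Let $K$ satisfy both parts of Assumption \ref{Poly}. There is $c=c(K,\alpha)>0$ such that, for all $n\ge1$, $k\in\N\cup\{\infty\}$ and $\delta\in(0,1/4]$, if
\[
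0<b\le c\,n^{-\nu}\sqrt{\log_{(k)}n+\log(1/\delta)},
\]
then $\varphi(T;K,b)>\delta$ for every $T\in\cc T_{n,k}$.
\end{thm}

\begin{rem}
This matches Theorem \ref{UpPoly}. Under Assumption \ref{Poly} and for $\delta\le1/4$, the lower bound of \cite{KSN} therefore holds, up to a constant, for every $\nu>0$ and every sequential design. For fixed $\delta$, its order $n^{-\nu}$ is attainable in $k=k_n$ rounds exactly when $\log_{(k_n)}n$ is bounded, that is, when $k_n\ge\log^*n-O(1)$.
\end{rem}

\subsection{Lower bound for an arbitrary covariance}

\begin{thm}\label{LowAll}
Fix $k\in\N\cup\{\infty\}$, $\sigma>0$ and $\eta\in(0,1)$. There are covariances $K_n\in\cc K_\sigma$, of processes with continuous paths, such that
\[
\lim_{n\to\infty}\ \inf_{T\in\cc T_{n,k}}\varphi\bigl(T;K_n,(1-\eta)b_{n,k}\bigr)=1 .
\]
\end{thm}

\begin{rem}
Fix $\delta\in(0,1)$. By Theorems \ref{UpAll} and \ref{LowAll}, the smallest budget that gives CDEP at most $\delta$ throughout $\cc K_\sigma$ in $k$ rounds is
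\[
\exp\Bigl\{(1+o(1))\,\frac{2\pi^2\sigma^2}{m_k\,b^2}\Bigr\}\qquad\text{as }b\to0,
\]
whether or not $K$ is known. A second round divides the exponent by $3\cdot2^{-2/3}$, and unlimited rounds divide it by $4$.
\end{rem}

\section{Discussion}\label{Discussion}

Three questions are not settled here.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Theorems \ref{UpPoly} and \ref{LowPoly} agree only up to constants. We expect that the sharp constant depends on the best design for the first round.
\item Theorem \ref{LowPoly} does not cover the Gaussian covariance function, for which \cite{KSN} gives a super-exponential rate on the grid. For that kernel, distant observations are highly informative about a jump, and adaptivity may play a different role.
\item We have assumed exact evaluations. With independent measurement errors, a procedure must also divide its budget between replication and refinement.
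\end{enumerate}

\appendix

\section{Proofs}\label{Proofs}

We use the following standard facts. See \cite{Bogachev} for (F1) and (F2), \cite{AT,Bogachev} for (F3), and \cite{vBE} for (F4).
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item (Cameron--Martin.) Shifting a centered Gaussian measure $P$ by a vector of Cameron--Martin norm $\theta$ gives a measure $Q$ with density $e^{\theta W-\theta^2/2}$. Here $W\sim N(0,1)$ under $P$ and $W\sim N(\theta,1)$ under $Q$. Restricting the domain does not increase the norm. If $G=\sum G_j$ with independent terms, and $h_j$ has norm $\theta_j$ for $G_j$, then $\sum h_j$ has squared norm at most $\sum\theta_j^2$ for $G$.
\item Let $G$ be stationary on $\R$, with continuous paths and an almost everywhere positive spectral density $f$. Let $h$ be continuous with compact support, and suppose that $\phi=|\hat h|^2/f$ is integrable. Then $h(\cdot-\tau)$ has squared norm $\theta^2=\frac1{2\pi}\int\phi$, and the corresponding density is $e^{Y(\tau)-\theta^2/2}$. The process $Y$ is centered, stationary and Gaussian, with spectral density $\phi$.
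\item (Sudakov--Fernique.) If two centered Gaussian vectors satisfy $\E(Y_l-Y_{l'})^2\ge\E(\tilde Y_l-\tilde Y_{l'})^2$ for all $l,l'$, then $\E\max Y_l\ge\E\max\tilde Y_l$. Also $\var(\max Y_l)\le\max\var Y_l$.
\item (von Bahr--Esseen.) For independent centered $\xi_l$ and $1\le p\le2$, we have $\E|\sum\xi_l|^p\le2\sum\E|\xi_l|^p$.
\end{enumerate}

\subsection{Proofs for Section \ref{Formulation}}

\begin{proof}[Proof of Proposition \ref{Scan}]
Let $B_i$ be the number of cells of level $i$, sampled or not, with $|Z_i(I)|>y_i$. Then $\E_0[B_i\mathbf 1_{\cc E}]\le N_ip_i$. Round $1$ costs at most $n/2$, and round $i+1$ costs at most $MB_iN_{i+1}/N_i$. A jump can therefore be declared only if $M\sum_{i<k}B_iN_{i+1}/N_i>n/2$ or $B_k\ge1$. Markov's inequality gives (a).

For (b), let $I_i$ be the cell of level $i$ that contains $\tau$. If $|Z_i(I_i)|>y_i$ for all $i$, then either the budget runs out or $I_k$ survives, and in both cases $T=1$. The variable $Z_i(I_i)$ is Gaussian with mean $bg_i$ and variance at most $s^2$, so a union bound gives (b).
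\end{proof}

\subsection{Proofs for Section \ref{Upper}}\label{PfUpper}

\begin{proof}[Proof of Theorem \ref{UpPoly}]
We may assume $k\le\log^*n$. Put $p=\lfloor\nu\rfloor+1$ and
\[
S^2=\frac{C_K}{2\pi}\int_\R|2\sin(x/2)|^{2p}|x|^{-2\nu-1}dx<\infty .
\]
By Assumption \ref{Poly}(a), a $p$-th difference of $G$ with step $1/N$ has variance at most $S^2N^{-2\nu}$. So for $N_i\ge2p/\alpha$,
\[
Z_i(t)=\frac{N_i^\nu}{S}\sum_{l=0}^p(-1)^l\binom plX\Bigl(t+\frac{1-l}{N_i}\Bigr)
\]
is a contrast with $M=p+1$ points, variance at most $1$ and gain $g_i=N_i^\nu/S$.

Let $A=16\vee(6/\nu)$, and define
\[
N_1=\Bigl\lfloor\frac n{2M}\Bigr\rfloor,\quad y_1^2=A\bigl(\log_{(k)}n+\log(1/\delta)\bigr),\quad N_{i+1}=N_12^{\lfloor y_i^2/4\rfloor},\quad y_{i+1}=y_1\Bigl(\frac{N_{i+1}}{N_1}\Bigr)^\nu .
\]
For suitable $C$ and $n_0$, condition \eqref{UpPolyRate} gives $bg_1\ge2y_1$, and hence $bg_i\ge2y_i$ for all $i$. Since $y_i^2\ge A$,
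\[
y_{i+1}^2\ge A\,4^{-\nu}e^{\nu y_i^2/3}\ge Ae^{\nu y_i^2/6}\ge Ae^{y_i^2/A}.
\]
It follows that $y_{i+1}^2\ge2y_i^2$, so $N_i$ divides $N_{i+1}$. Induction also gives $y_i^2\ge A\log_{(k+1-i)}n$, and in particular $y_k^2\ge16\log n$.

Apply Proposition \ref{Scan} with $\cc E$ the whole space and $p_i=e^{-y_i^2/2}$. Both $N_i$ and $N_{i+1}$ are at most $N_1e^{y_i^2/4}$. Therefore
\[
\varphi(T;K,b)\le\sum_{i<k}e^{-y_i^2/4}+ne^{-y_k^2/4}+\sum_{i\le k}e^{-y_i^2/2}\le3\sum_{i\le k}e^{-y_i^2/8}\le6e^{-y_1^2/8}\le6e^{-2}\delta^2\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{UpAll}]
By scaling we take $\sigma=1$. Since $m_k\to4$, the case $k=\infty$ follows from the case of a large finite $k$ with $\eta/2$ in place of $\eta$. So let $k$ be finite. Put
\[
\gamma=\frac{1+\eta}{m_k},\qquad b=(1+\eta)b_{n,k}=\pi\sqrt{\frac{2(1+\eta)\gamma}{L}} .
\]
Choose $\kappa\in(0,1)$ so small that
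\begin{equation}\label{kappa}
(1+\eta)(1-\kappa)^2>1+k\kappa\qquad\text{and}\qquad1+3\kappa<\sqrt{1+\eta}.
\end{equation}
All estimates below are uniform in $K\in\cc K_1$ and in the alternative.

\emph{Step 1: guesses.} A \emph{guess} is a vector $(V_1,\dots,V_k)$ of positive multiples of $\kappa$ with $\sum V_j\le1+k\kappa$. The number $R$ of guesses does not depend on $n$. For each guess define
\[
d_1=1-\kappa,\qquad d_{j+1}=\frac{\gamma d_j^2}{V_j},\qquad x_i=\sum_{j\le i}d_j,\qquad S_i=\sum_{j\le i}\frac{d_j^2}{V_j}=\frac{x_{i+1}-d_1}{\gamma},
\]
with $x_0=0$. These numbers do not depend on $n$. We claim that
\begin{equation}\label{dlast}
d_{k+1}>1 .
\end{equation}
Otherwise Lemma \ref{AMGM}(a) gives $1+k\kappa\ge\sum V_j=\gamma\sum d_j^2/d_{j+1}\ge(1+\eta)(1-\kappa)^2$, contrary to \eqref{kappa}.

\emph{Step 2: contrasts.} Fix a guess and $i\le k$. Let $a_i(w)=d_j/(V_j\sqrt{S_i})$ for $x_{j-1}L\le w<x_jL$ and $j\le i$, and let $a_i=0$ elsewhere. Then $a_i^2\le1/\kappa$. With $r_w=e^{-w}/L$, define
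\[
h_i(s)=\frac1\pi\int a_i(w)\,\frac{\mathbf 1\{0<s<r_w\}}{r_w}\,dw .
\]
This function is supported in $[0,1/L]$, is bounded by $CLn^{x_i}$, and has integral $L\sqrt{S_i}/\pi$. Let $N_i$ be the least power of two that is at least $L^2n^{x_i}$. Then
\[
g_i:=\int_{1/N_i}^\infty h_i(s)\,ds=\frac{L\sqrt{S_i}}{\pi}-O(1/L).
\]
As part of the seed, draw $M'=\lceil L^3\rceil$ independent offsets $U_l$ with density $h_i/g_i$ on $[1/N_i,\infty)$. Set
\[
Z_i(t)=\frac{g_i}{M'}\sum_{l=1}^{M'}\bigl(X(t+U_l)-X(t-U_l)\bigr).
\]
For large $n$ this is a contrast at resolution $N_i$, with gain $g_i$ and $2M'$ points.

Given the offsets, its variance is $\int\tilde H^2dF$, where $\tilde H(\omega)=(2g_i/M')\sum_l\sin(\omega U_l)$. Uniformly in $\omega$, the random variable $\tilde H(\omega)$ has variance at most $4g_i^2/M'=O(1/L)$ and mean $H(\omega)+O(1/L)$, where
\[
H(\omega)=2\int h_i(s)\sin(\omega s)\,ds=\int a_i(w)\Psi(r_w\omega)\,dw,\qquad\Psi(x)=\frac{2(1-\cos x)}{\pi x}.
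\]
Hence $\E\int(\tilde H-H)^2dF=O(1/L)$. For $\omega\ne0$ we have
\[
\int_\R|\Psi(r_w\omega)|\,dw=\frac2\pi\int_0^\infty\frac{1-\cos x}{x^2}\,dx=1 .
\]
So $v(w)=\int|\Psi(r_w\omega)|F(d\omega)$ satisfies $\int v\le1$, and the Cauchy--Schwarz inequality gives $\int H^2dF\le\int a_i^2v$. Therefore, with probability tending to one, the offsets satisfy
\begin{equation}\label{sd}
\sqrt{\var Z_i(t)}\le\Bigl(\int a_i^2v\Bigr)^{1/2}+\frac\kappa2\le\kappa^{-1/2}+1
\end{equation}
for all guesses and all $i$. We condition on such offsets from now on.

\emph{Step 3: the procedure.} For each guess, run the multistage scan with these contrasts, with budget $\lfloor n/(R+1)\rfloor$, and with thresholds
\[
y_i=(1+3\kappa)\sqrt{2\gamma S_iL}.
\]
The $R$ scans run in parallel. Since $2M'N_1=O(L^5n^{1-\kappa})$, Proposition \ref{Scan} applies to each of them for large $n$.

Also draw $q=\lceil L^{1/10}\rceil$ independent points $t_l$ from $\Pi$, and compute every $Z_i(t_l)$ in round $1$. This costs $O(L^4)$ evaluations. A guess \emph{passes} if $\max_lZ_i(t_l)\le(1+\kappa)\sqrt{2\log q}$ for all $i$. We declare a jump if some guess passes and its scan declares a jump.

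\emph{Step 4: false alarms.} Fix a guess, and suppose that there is no jump. By \eqref{sd}, Lemma \ref{Calib} applies to each $Z_i$. It gives a decomposition $Z_i=Z_i'+Z_i''$, and we write $s_i^2=\var Z_i''(t)$. If $s_i>1+2\kappa$ for some $i$, then by part (b) of that lemma the guess passes with probability $o(1)$.

Otherwise, let $\cc E$ be the event that $\sup_{[0,1]}|Z_i'|\le\kappa\sqrt{2\gamma S_iL}$ for all $i$. By part (a) of the lemma, $\Pb_0(\cc E^c)=O(L^{-1/4})$. On $\cc E$, the inequality $|Z_i(I)|>y_i$ implies $|Z_i''(I)|>(1+2\kappa)\sqrt{2\gamma S_iL}$. We may thus take $p_i=e^{-\gamma S_iL}=n^{d_1-x_{i+1}}$ in Proposition \ref{Scan}(a). The scan declares a jump with probability at most
\[
O(L^{-1/4})+O(L^5n^{d_1-1})+O(L^2n^{d_1-d_{k+1}}),
\]
which tends to zero by \eqref{dlast}. A union bound over the $R$ guesses shows that the false alarm probability tends to zero.

\emph{Step 5: power.} Define $V_j$ recursively as the least multiple of $\kappa$ strictly larger than $\int_{x_{j-1}L}^{x_jL}v$. This makes sense because $x_j$ depends only on $V_1,\dots,V_{j-1}$. Since $\int v\le1$, the result is a guess. For this guess $\int a_i^2v\le1$, so by \eqref{sd} each $Z_i(t)$ has standard deviation at most $1+\kappa/2$.

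With probability $1-O(q/L)$, all the $t_l$ are farther than $1/L$ from $\tau$. The $Z_i(t_l)$ are then centered, whatever the size of the jump, and a union bound shows that the guess passes with probability $1-o(1)$. Finally,
\[
bg_i-y_i=\bigl(\sqrt{1+\eta}-1-3\kappa\bigr)\sqrt{2\gamma S_iL}-o(1)\to\infty .
\]
By Proposition \ref{Scan}(b), the scan of this guess detects every jump of size at least $b$ with probability $1-o(1)$.
\end{proof}

\subsection{Proofs for Section \ref{Lower}}\label{PfLower}

\begin{proof}[Proof of Proposition \ref{Resolution}]
We extend all measures to include the seed. Let $\rho$ have strength at most $\theta$. If the actual norm is $\theta'\le\theta$, the density in (F1) is at most $e^{\theta'y-\theta'^2/2}\le e^{y^2/2}$ on $\{W\le y\}$. So for every event $B$,
\[
\Qb^\rho_\tau(B)\le e^{y^2/2}\,\Pb_0(B)+\Phi(\theta-y).
\]
Let $\cc D$ be any of the sets $\cc D_i$, or their union. Its law under $\Pb_0$ does not involve $\tau$, and its $\epsilon$-neighborhood has length at most $2n\epsilon$. Hence
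\begin{equation}\label{hit}
\int\Qb^\rho_\tau\bigl(\dist(\tau,\cc D)<\epsilon\bigr)\,\Pi(d\tau)\le\frac{2n\epsilon}{1-2\alpha}\,e^{y^2/2}+\Phi(\theta-y).
\end{equation}

Draw $\tau$ from $\Pi$. With the same $G$ and the same seed, run the procedure on $X=G+\frac b2\zeta_\tau$ and on each $X^i=G+b\rho_i(\cdot-\tau)$. The functions $X$ and $X^i$ agree at distance at least $\epsilon_i$ from $\tau$.

For (a), say that round $i$ \emph{hits} if $\dist(\tau,\cc D_i)<\epsilon_i$ in the run on $X$. The set $\cc D_1$ depends only on the seed, so round $1$ hits with probability at most $2n\epsilon_1/(1-2\alpha)$. Let $i\ge2$, and suppose that no earlier round hits. Then all earlier points are at distance at least $\epsilon_{i-1}$ from $\tau$. By induction on the rounds, the runs on $X$ and $X^{i-1}$ select the same sets $\cc D_1,\dots,\cc D_i$. By \eqref{hit}, the first hit therefore occurs in round $i$ with probability at most
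\[
\frac{2n\epsilon_i}{1-2\alpha}\,e^{y_{i-1}^2/2}+\Phi(\theta_{i-1}-y_{i-1}).
\]
If no round hits, the runs on $X$ and $X^k$ return the same decision. Thus
\[
\varphi(T;K,b)\ge\Pb_0(T=1)+\int\Qb_\tau^{\rho_k}(T=0)\,\Pi(d\tau)-\Pb(\text{some round hits}).
\]
The first two terms add up to at least $1-\TV(\rho_k)$, which proves (a).

For (b), the runs on $X$ and $X^1$ coincide unless the run on $X^1$ samples within $\epsilon_1$ of $\tau$. Bound the probability of this event by \eqref{hit}, and conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LowPoly}]
By Lemma \ref{Dominate}, on $[0,1]$ the process $G$ is the sum of a process with spectral density $c_0(1+\omega^2)^{-\nu-1/2}$ and an independent continuous process. A procedure could generate the second summand from its seed. So we may assume that $\hat K(\omega)=c_0(1+\omega^2)^{-\nu-1/2}$.

\emph{Step 1: smooth ramps.} Let $\varrho$ be smooth and equal to $\frac12\sign$ outside $(-1,1)$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. For $\epsilon\le1$, the function $\rho^\epsilon(s)=\varrho(s/\epsilon)\chi(s)$ is a ramp of width $\epsilon$. Its derivative is $\epsilon^{-1}\varrho'(s/\epsilon)+\frac12\sign(s)\chi'(s)$. Hence $|\widehat{\rho^\epsilon}(\omega)|\le C(1+|\omega|)^{-1}(1+\epsilon|\omega|)^{-\nu-1/2}$, and
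\[
\phi(\omega):=\frac{b^2|\widehat{\rho^\epsilon}(\omega)|^2}{\hat K(\omega)}\le Cb^2(1+|\omega|)^{2\nu-1}(1+\epsilon|\omega|)^{-2\nu-1}.
\]
For a suitable constant $B$, we get
\[
\frac1{2\pi}\int\phi\le\theta(\epsilon)^2:=Bb^2\epsilon^{-2\nu},\qquad\sup\phi\le C\theta(\epsilon)^2\epsilon^{(2\nu)\wedge1}.
\]
By (F2), $\rho^\epsilon$ has strength at most $\theta(\epsilon)$. Let $\Gamma$ be the covariance function with spectral density $\phi$. Then $|\Gamma|\le\theta(\epsilon)^2$, and Plancherel's identity gives $\int\Gamma^2\le C\theta(\epsilon)^4\epsilon^{(2\nu)\wedge1}$. Bounding total variation by the chi-square divergence, and using (F2) again,
\begin{equation}\label{chi2}
4\TV(\rho^\epsilon)^2\le\iint\bigl(e^{\Gamma(\tau-\tau')}-1\bigr)d\Pi\,d\Pi\le e^{\theta(\epsilon)^2}\iint|\Gamma(\tau-\tau')|\,d\Pi\,d\Pi\le Ce^{2\theta(\epsilon)^2}\epsilon^{\nu\wedge\frac12}.
\end{equation}

Put $\epsilon_1=(1-2\alpha)/(8n)$ and $\theta_1=\theta(\epsilon_1)$, so that $\theta_1$ is a constant multiple of $bn^\nu$. Suppose that $T\in\cc T_{n,k}$ has $\varphi(T;K,b)\le\delta\le1/4$. It suffices to show that $\theta_1^2\ge c\,(\log_{(k)}n+\log(1/\delta))$.

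\emph{Step 2: the term in $\delta$.} Averaging over $\Pi$ shows that there is a $\tau$ such that, under $\Pb_0$, the procedure samples within $\epsilon_1$ of $\tau$ with probability at most $1/4$. Let $\cc A$ be the event that it does not do so and returns $T=0$. Then $\Pb_0(\cc A)\ge1/2$. On $\cc A$, the runs on the ramp and on the jump coincide. By (F1) and the Neyman--Pearson lemma,
\[
\delta\ge\Pb_{\tau,b}(\cc A)=\Qb_\tau^{\rho^{\epsilon_1}}(\cc A)\ge\Phi(-\theta_1).
\]
Since $\delta\le1/4$, this gives $\theta_1^2\ge c\log(1/\delta)$. This completes the proof when $\log_{(k)}n\le A_0$, where $A_0>1$ is a constant chosen below.

\emph{Step 3: the iterated logarithm.} Suppose that $\log_{(k)}n>A_0$, so that $k$ is finite. Put $\ell_i=\log_{(k+1-i)}n$ for $1\le i\le k$. Then $\ell_1>A_0$, $\ell_{i+1}=e^{\ell_i}$ and $\ell_k=\log n$. Let $a=\nu\wedge\frac1{4\nu}$, and note that $a\le\nu\wedge\frac12$. We show that $\theta_1^2\le a\ell_1/4$ leads to a contradiction.

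Set $y_0=0$, $y_i^2=a\ell_i$, $\epsilon_i=\epsilon_1e^{-y_{i-1}^2}$ and $\theta_i=\theta(\epsilon_i)$. For $i\ge2$ we have $\ell_1\le\log\ell_i\le\sqrt{\ell_i}$, and so
\[
\theta_i^2=\theta_1^2\,\ell_i^{2\nu a}\le\frac a4\,\ell_1\sqrt{\ell_i}\le\frac{y_i^2}4 .
\]
Thus $\theta_i\le y_i/2$ for all $i\ge1$. In particular $2\theta_k^2\le\frac a2\log n$. Since $\epsilon_k\le1/n$, inequality \eqref{chi2} gives $\TV(\rho^{\epsilon_k})\le Cn^{-a/4}$. By Proposition \ref{Resolution}(a),
\[
\varphi(T;K,b)\ge1-Cn^{-a/4}-\frac14\sum_{i=0}^{k-1}e^{-y_i^2/2}-\sum_{i=1}^{k-1}e^{-y_i^2/8}\ge\frac34-Cn^{-a/4}-2\sum_{i=1}^{k-1}e^{-a\ell_i/8}.
\]
We have $n\ge e^{A_0}$ and $\ell_i\ge A_0+i-1$. So the right side exceeds $1/2$ if $A_0=A_0(K,\alpha)$ is large enough. This contradicts $\delta\le1/4$. Hence $\theta_1^2>\frac a4\log_{(k)}n$, and together with Step 2 this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LowAll}]
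A constant decision has CDEP equal to $1$, so only the lower bound needs proof. Take $\sigma=1$, $b=(1-\eta)b_{n,k}$ and $\lambda=1+\eta$. Then $\gamma:=b^2L/(2\pi^2)=(1-\eta)^2/m_k$, and $\gamma\lambda^2m_k<1$.

Let $k$ be finite, and let $d_1,\dots,d_{k+1}$ be the numbers in Lemma \ref{AMGM}(b). For $0\le i\le k$ put
\[
x_i=\lambda(d_1+\dots+d_i),\qquad\Theta(x_i)=d_2+\dots+d_{i+1}.
\]
Interpolate $\Theta$ linearly, and continue it beyond $\bar x=x_k$ with slope $1/\lambda$. Since $d_{i+1}\le d_1$, we have $\Theta(x)\le x/\lambda$ for all $x$. Moreover
\[
\int_0^{\bar x}\frac{dx}{\Theta'(x)}=\lambda^2\sum_{i=1}^k\frac{d_i^2}{d_{i+1}}=\lambda^2m_k .
\]
Lemma \ref{Cascade} therefore provides $K_n\in\cc K_1$ and ramps $\rho_i$ of width $\epsilon_i=n^{-x_i}$ and strength at most $\theta_i=\sqrt{2L\Theta(x_i)+C}$, with $\TV(\rho_k)\to0$. Take $y_i=\theta_i+L^{1/4}$ for $i\ge1$. Since $x_i=\lambda(1+\Theta(x_{i-1}))$,
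\[
n\epsilon_i\,e^{y_{i-1}^2/2}=n^{1+\Theta(x_{i-1})-x_i+o(1)}\to0 .
\]
Proposition \ref{Resolution}(a) gives the result.

For $k=\infty$, take $\bar x=2\lambda$ and $\Theta(x)=x/(2\lambda)$. Then $\int_0^{\bar x}dx/\Theta'=4\lambda^2=\lambda^2m_\infty$. Lemma \ref{Cascade} gives a ramp $\rho_1$ of width $\epsilon_1=n^{-2\lambda}$ and strength at most $\theta_1=\sqrt{2L+C}$, with $\TV(\rho_1)\to0$. With $y_1=\theta_1+L^{1/4}$ we have $n\epsilon_1e^{y_1^2/2}=n^{2-2\lambda+o(1)}\to0$. Now apply Proposition \ref{Resolution}(b).
\end{proof}

\section{Auxiliary results}\label{Aux}

The limiting constant $4$ in the first lemma is the subject of Problem 3 of the 1982 International Mathematical Olympiad.

\begin{lem}\label{AMGM}
Let $k\in\N$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $d_1,\dots,d_{k+1}>0$, $d_1\le1$ and $d_{k+1}\le1$, then $\sum_{i=1}^kd_i^2/d_{i+1}\ge m_kd_1^2$.
\item There are $d_i\in(0,1]$ with $d_1=d_{k+1}=1$ and $\sum_{i=1}^kd_i^2/d_{i+1}=m_k$.
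\end{enumerate}
\end{lem}

\begin{proof}
Let $w_i=2^{-i}/(1-2^{-k})$ for $1\le i\le k$. These weights sum to $1$, and $\sum iw_i=2-k/(2^k-1)$. Hence $\prod w_i^{-w_i}=m_k$. The weighted arithmetic--geometric mean inequality and telescoping give
\[
\sum_i\frac{d_i^2}{d_{i+1}}\ge\prod_i\Bigl(\frac{d_i^2}{w_id_{i+1}}\Bigr)^{w_i}=m_k\bigl(d_1d_{k+1}^{-2^{-k}}\bigr)^{1/(1-2^{-k})}\ge m_kd_1^2 .
\]
For (b), take $d_i=2^{e_i}$ with $e_i=1-i+k(2^{i-1}-1)/(2^k-1)$. The sequence $e_i$ is convex and vanishes at $i=1$ and $i=k+1$, so $d_i\le1$. Also $d_i^2/d_{i+1}=2^{2-i-k/(2^k-1)}$, and these terms sum to $m_k$.
\end{proof}

The variance of a process on a bounded domain need not be consistently estimable. The next lemma shows that we can still test an upper bound on the part of the variance that matters for large exceedances.

\begin{lem}\label{Calib}
Fix $A>0$. Let $q=\lceil L^{1/10}\rceil$, and let $t_1,\dots,t_q$ be independent with law $\Pi$. Let $Y$ be an independent centered stationary Gaussian process, with continuous covariance and variance at most $A$. Then $Y=Y'+Y''$, with independent centered stationary Gaussian summands, such that:
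\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\E\sup_{[0,1]}|Y'|\le4AL^{1/4}$;
\item with $s^2=\var Y''(0)$ and any fixed $\kappa>0$, we have $\Pb\bigl(\max_lY(t_l)\le(s-\kappa)\sqrt{2\log q}\bigr)\to0$ as $n\to\infty$, uniformly in $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f_j$ be the spectral mass of $Y$ in the block $\{j\le|\omega|<j+1\}$. Call a block heavy if $f_j>L^{-1/2}$. There are at most $AL^{1/2}$ heavy blocks. Let $Y'$ be the part of the spectral representation of $Y$ over the heavy blocks, and let $Y''$ be the rest.

The part over block $j$ can be written as $\xi_1(t)\cos jt+\xi_2(t)\sin jt$, where $\xi_1$, $\xi_2$ and their derivatives have variance at most $f_j$. Since $\sup_{[0,1]}|\xi|\le|\xi(0)|+\int_0^1|\xi'|$, its expected supremum norm is at most $4\sqrt{f_j}$. Summing over the heavy blocks and using the Cauchy--Schwarz inequality gives (a).

Let $\Gamma$ and $F''$ be the covariance and the spectral measure of $Y''$. Every block has $F''$-mass at most $L^{-1/2}$, so
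\[
\int_{-1}^1\Gamma(u)^2du\le e\int_\R\Gamma(u)^2e^{-u^2}du=e\sqrt\pi\iint e^{-(\omega-\omega')^2/4}F''(d\omega)F''(d\omega')\le CL^{-1/2}.
\]
Thus $\E\sum_{l\ne l'}\Gamma(t_l-t_{l'})^2=O(L^{-3/10})$. With probability $1-o(1)$, all of these covariances are at most $L^{-1/10}$ in absolute value. Condition on such points. Then $\E(Y(t_l)-Y(t_{l'}))^2\ge2(s^2-L^{-1/10})_+$ for $l\ne l'$. Comparing with independent variables by (F3), we find that $\max_lY(t_l)$ has mean at least $(s-o(1))\sqrt{2\log q}$. Its variance is at most $A$, so Chebyshev's inequality gives (b).
\end{proof}

\begin{lem}\label{Dominate}
Under Assumption \ref{Poly} there is $c_0>0$ such that, on $[0,1]$, $G$ has the law of $G_1+G_2$. Here $G_1$ is stationary with spectral density $c_0(1+\omega^2)^{-\nu-1/2}$, and $G_1,G_2$ are independent centered Gaussian processes with continuous paths.
\end{lem}

\begin{proof}
Write $f(\omega)=(1+\omega^2)^{-\nu-1/2}$. Choose $\omega_0$ such that $\hat K\ge cf$ outside $\Omega=[-\omega_0,\omega_0]$. The map $g\mapsto\hat g|_\Omega$ from $L^2[-1,2]$ to $L^2(\Omega)$ is compact, so it attains its norm. No nonzero $g\in L^2[-1,2]$ has $\hat g$ supported in $\Omega$, because $\hat g$ is entire. By Plancherel's identity, it follows that $\int_\Omega|\hat g|^2\le C\int_{\Omega^c}|\hat g|^2$ for all such $g$.

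Choose a smooth $\chi$ supported in $[-1,1]$ with $|\hat\chi|\ge1/2$ on $\Omega$. Let $m$ be a finitely supported signed measure on $[0,1]$, and take $g=m*\chi$. Since $|\hat\chi|^2\le Cf$, we obtain $\int_\Omega|\hat m|^2\le C\int_{\Omega^c}|\hat m|^2f$. Therefore $c_0\int|\hat m|^2f\le\int|\hat m|^2\hat K$, with $c_0>0$ independent of $m$.

So the difference of the two covariances is nonnegative definite on $[0,1]$, and it defines $G_2$. The increments of $G_1$ and $G_2$ have variances no larger than those of $G$. Kolmogorov's criterion gives continuous paths.
\end{proof}

The last two lemmas construct the least favorable noise. Let $r_u(s)=\frac12\max\{-1,\min(1,e^us)\}$, which is a ramp of width $e^{-u}$.

\begin{lem}\label{Layer}
There is an absolute constant $C_0$ with the following property. Let $\Delta\ge1$ and $\psi=r_\Delta-r_0$. There is a centered stationary Gaussian process $\xi$, with continuous paths and
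\[
\var\xi(0)\le\Delta(\Delta+C_0)/\pi^2,
\]
such that for all real $z$ and $\tau$, the law of $\xi+z\psi(\cdot-\tau)$ has density $e^{zW(\tau)-z^2/2}$ with respect to that of $\xi$. Here $W$ is a centered stationary Gaussian process with unit variance, whose covariance vanishes at lags of size at least $1$.
\end{lem}

\begin{proof}
Put $\varepsilon=e^{-\Delta}$ and $\Gamma(s)=\Delta^{-1}\int_0^\Delta(1-e^u|s|)_+du$. Then $\Gamma(0)=1$ and $\Gamma$ vanishes for $|s|\ge1$. For $\omega>0$,
\[
\hat\Gamma(\omega)=\frac{\pi E(\omega)}{\Delta\,\omega},\qquad E(\omega)=\frac2\pi\int_{\varepsilon\omega}^{\omega}\frac{1-\cos x}{x^2}\,dx .
\]
Let $\xi$ have spectral density $f=|\hat\psi|^2/\hat\Gamma$. We estimate $f$, with constants independent of $\Delta$.

For all $z>0$ we have $\int_z^{ez}(1-\cos x)x^{-2}dx\ge c\min(z,1/z)$. Taking for $z$ the point of $[\varepsilon\omega,\omega/e]$ nearest to $1$ gives $E(\omega)\ge c\min\{\omega,1,1/(\varepsilon\omega)\}$. Since $\frac2\pi\int_0^\infty(1-\cos x)x^{-2}dx=1$, we also have $1-E(\omega)\le C(\varepsilon\omega+1/\omega)$. Next,
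\[
|\omega\hat\psi(\omega)|=|\sinc(\varepsilon\omega)-\sinc\omega|\le\min\{\omega,\ 1+1/\omega,\ 2/(\varepsilon\omega)\}.
\]
As $f(\omega)=\Delta|\omega\hat\psi(\omega)|^2/(\pi\omega E(\omega))$, these bounds give
\[
f(\omega)\le\begin{cases}C\Delta,&0<\omega\le1,\\[2pt] \dfrac{\Delta}{\pi\omega}\Bigl(1+C\varepsilon\omega+\dfrac C\omega\Bigr),&1\le\omega\le1/\varepsilon,\\[6pt] C\Delta/(\varepsilon\omega^2),&\omega\ge1/\varepsilon.\end{cases}
\]
Hence $\var\xi(0)=\pi^{-1}\int_0^\infty f\le\Delta(\Delta+C_0)/\pi^2$. The paths are continuous because $f$ is bounded and $O(\omega^{-2})$. Finally, $\hat\psi$ is entire, so $f>0$ almost everywhere. Now (F2) gives the stated density, where $W$ has covariance $\Gamma$.
\end{proof}

\begin{lem}\label{Cascade}
Fix $\gamma,\bar x>0$ and $\lambda>1$, and let $b=\pi\sqrt{2\gamma/L}$. Let $\Theta:[0,\infty)\to[0,\infty)$ be continuous and piecewise linear, with finitely many pieces and positive slopes. Suppose that
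\[
\Theta(x)\le\frac x\lambda\quad\text{for all }x\ge0,\qquad\gamma\int_0^{\bar x}\frac{dx}{\Theta'(x)}<1 .
\]
Then for large $n$ there is $K_n\in\cc K_1$, of a process with continuous paths, with the following property. For each $x\in(0,\bar x]$ there is a ramp $\rho_{[x]}$ of width $n^{-x}$ and strength at most $\sqrt{2L\Theta(x)+C}$, and $\TV(\rho_{[\bar x]})\to0$.
\end{lem}

\begin{proof}
\emph{The noise.} Choose constants $\Delta\ge1$ and $\kappa>0$ such that
\begin{equation}\label{budget}
\kappa+\Bigl(1+\frac{C_0}{\Delta}\Bigr)\gamma\int_0^{\bar x}\frac{dx}{\Theta'(x)}<1 .
\end{equation}
Put
\[
J=\Bigl\lceil\frac{\bar xL}{\Delta}\Bigr\rceil,\qquad u_j=\tfrac12\log L+j\Delta,\qquad t_j=2L\Bigl[\Theta\Bigl(\frac{j\Delta}L\Bigr)-\Theta\Bigl(\frac{(j-1)\Delta}L\Bigr)\Bigr].
\]
Let $\xi_1,\dots,\xi_J$ be independent copies of the process in Lemma \ref{Layer}, and let $G_0$ be an independent centered Gaussian process with covariance $\kappa e^{-|s|}$. Define
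\[
G_j(s)=\frac{b}{\sqrt{t_j}}\,\xi_j(e^{u_{j-1}}s),\qquad G=\sum_{j=0}^JG_j .
\]
The process $G$ is stationary and has continuous paths. Its variance is at most $\kappa+(2\gamma/L)\sum_j\Delta(\Delta+C_0)/t_j$. The $t_j$ are bounded away from zero, and $t_j=2\Delta\Theta'(j\Delta/L)$ for all but boundedly many $j$. So this bound converges to the left side of \eqref{budget}, and the covariance $K_n$ of $G$ belongs to $\cc K_1$ for large $n$.

\emph{The ramps.} Let $\psi_j(s)=\psi(e^{u_{j-1}}s)=r_{u_j}(s)-r_{u_{j-1}}(s)$. By Lemma \ref{Layer}, the shift of $G_j$ by $b\psi_j(\cdot-\tau)$ has squared norm $t_j$ and density
\[
\Lambda_j(\tau)=\exp\bigl(\sqrt{t_j}\,W_j(\tau)-t_j/2\bigr).
\]
The processes $W_j$ are independent, and the covariance of $W_j$ vanishes at lags of size at least $e^{-u_{j-1}}$.

The process $G_0$ has spectral density $2\kappa/(1+\omega^2)$. Multiply $r_{u_0}$ by a fixed smooth cutoff equal to $1$ on $[-1,1]$, and apply (F2). This shows that the shift of $G_0$ by $br_{u_0}(\cdot-\tau)$ on $[0,1]$ has squared norm $O(b^2e^{u_0})=O(L^{-1/2})$.

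Take $\rho_{[x]}=r_{u_j}=r_{u_0}+\sum_{i\le j}\psi_i$ with $j=\lceil xL/\Delta\rceil$. It is a ramp of width $n^{-x}$, because $e^{-u_j}\le n^{-x}$. By (F1), its squared strength is at most
\[
O(L^{-1/2})+\sum_{i\le j}t_i=O(L^{-1/2})+2L\Theta(j\Delta/L)\le2L\Theta(x)+C .
\]

\emph{The total variation distance.} Revealing the $J+1$ shifted summands separately can only increase the distance. Removing the shift of $G_0$ changes their joint law by $o(1)$ in total variation, uniformly in $\tau$. Hence $\TV(\rho_{[\bar x]})\le o(1)+\frac12\E|\cc M_J-1|$, where
\[
\cc M_j=\int\prod_{i\le j}\Lambda_i(\tau)\,\Pi(d\tau),\qquad\cc M_0=1 .
\]
Fix $p$ with $1<p<\lambda\wedge2$. Cut the line into consecutive intervals $I$ of length $e^{-u_{j-1}}$. Then
\[
\cc M_j-\cc M_{j-1}=\sum_I\Xi_I,\qquad\Xi_I=\int_I(\Lambda_j(\tau)-1)\prod_{i<j}\Lambda_i(\tau)\,\Pi(d\tau).
\]
Given $W_1,\dots,W_{j-1}$, the $\Xi_I$ are centered. Those of the odd-numbered intervals are conditionally independent, and so are those of the even-numbered intervals. We have $\E\Lambda_i^p=e^{p(p-1)t_i/2}$ and $\E|\Lambda_j-1|^p\le2\E\Lambda_j^p$. Also $\sum_{i\le j}t_i/2\le j\Delta/\lambda$. By Jensen's inequality,
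\[
\E|\Xi_I|^p\le2\,\Pi(I)^p\,e^{p(p-1)j\Delta/\lambda}.
\]
Since $\sum_I\Pi(I)^p\le Ce^{-(p-1)u_{j-1}}$, applying (F4) conditionally to each of the two families gives
\[
\E|\cc M_j-\cc M_{j-1}|^p\le C\exp\Bigl\{-(p-1)\Bigl(u_0+j\Delta\Bigl(1-\frac p\lambda\Bigr)\Bigr)\Bigr\}.
\]
Take $p$-th roots and sum the geometric series over $j$. This gives $\E|\cc M_J-1|\le Ce^{-(1-1/p)u_0}\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{AAAK} A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In \emph{Conference on Learning Theory}, 2017.

\bibitem{ACHZ} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36 (2008), 1726--1757.

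\bibitem{vBE} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.

\bibitem{Biggins} J.~D. Biggins. Uniform convergence of martingales in the branching random walk. \emph{Ann. Probab.} 20 (1992), 137--151.

\bibitem{Bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Castro} R.~M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} 20 (2014), 2217--2246.

\bibitem{EMPW} F.~Enikeeva, A.~Munk, M.~Pohlmann and F.~Werner. Bump detection in the presence of dependency: does it ease or does it load? \emph{Bernoulli} 26 (2020), 3280--3310. arXiv:1906.08017.

\bibitem{HCN} J.~Haupt, R.~M. Castro and R.~Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory} 57 (2011), 6222--6235.

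\bibitem{KaP} J.-P. Kahane and J.~Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.} 22 (1976), 131--145.

\bibitem{KP} S.~A. Kassam and H.~V. Poor. Robust techniques for signal processing: a survey. \emph{Proc. IEEE} 73 (1985), 433--481.

\bibitem{KSN} H.~Keshavarz, C.~Scott and X.~Nguyen. Optimal change point detection in Gaussian processes. \emph{J. Statist. Plann. Inference} 193 (2018), 151--178. arXiv:1506.01338.

\bibitem{LBM} Y.~Lan, M.~Banerjee and G.~Michailidis. Change-point estimation under adaptive sampling. \emph{Ann. Statist.} 37 (2009), 1752--1791.

\bibitem{Lukacs} F.~Luk\'acs. \"Uber die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. \emph{J. Reine Angew. Math.} 150 (1920), 107--112.

\bibitem{MN} M.~L. Malloy and R.~D. Nowak. Sequential testing for sparse recovery. \emph{IEEE Trans. Inform. Theory} 60 (2014), 7862--7873.

\bibitem{WG} G.~W. Wasilkowski and F.~Gao. On the power of adaptive information for functions with singularities. \emph{Math. Comp.} 58 (1992), 285--304.

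\end{thebibliography}

\end{document}
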